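# Quantum Complexity of Linear Regression without Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many data points a quantum computer must query to decide whether a linear model fits a Gaussian data set. Let $d$ be the number of predictors and $\kappa$ the condition number of the design. Deciding whether the quality of the fit is at least $a$ or at most $b$, for a constant gap $a-b$, takes $\Theta(\min\{d,\ \kappa\sqrt d,\ d^{1/3}\Delta^{-2/3}\})$ queries, where $\Delta=\max\{a/\kappa^2-b,0\}$. Finding an accurate fit takes $\Theta(d)$ queries for every $\kappa$. So the condition number is an obstacle even when the data contain no outliers, and checking a fit is asymptotically cheaper than finding it exactly when $\kappa=o(\sqrt d)$. This answers a question of Wang in a strong form. The lower bound comes from a general method that simulates quantum queries to a statistical model using its posterior predictive distributions.

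## I. Introduction

*Least-squares regression* predicts a response from a linear combination of $d$ predictors. Its *quality* $\tau$, also called $R^2$, is the fraction of the response that the best combination explains. One would like to know whether $\tau$ is large before paying for the fit itself.

Wiebe, Braun and Lloyd [1] gave the first quantum algorithm for estimating $\tau$. Wang [2] treated dense design matrices whose rows have comparable norms. He estimated $\tau$ to error $\epsilon$ with $\tilde O(d^{1.5}\kappa/\epsilon)$ queries to entries of the data, and proposed this as a cheap check to run before fitting. He also showed that computing the parameters needs $\Omega(\kappa/\log\kappa)$ queries, and asked whether estimating $\tau$ must depend polynomially on $\kappa$ too.

Wang's hard instance has all rows equal except one. That row has leverage 1, so it is an influential outlier of the kind that he assumes preprocessing has removed. His bound therefore measures the cost of finding an outlier. This suggests a different question: *does the condition number matter when there are no outliers to find?* We study it in the textbook model of clean data, in which the points are independent draws from a Gaussian distribution.

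Later work improved the algorithms [3, 4], and proved lower bounds for norm-constrained regression [5] and for sampling from a least-squares solution [6]. These lower bounds concern other tasks and specially constructed inputs. Classically, Dicker [7] showed that $O(\sqrt d)$ Gaussian points suffice to estimate $\tau$ when $\kappa=1$, and Kong and Valiant [8] gave upper and lower bounds for unknown covariance. Such lower bounds can be transferred to quantum algorithms by the theorem of Huang, Li, Ye and Zheng [9] that permutation-invariant problems admit at most a quadratic speedup. But $O(d)$ classical points always suffice. That route therefore cannot give more than $\Omega(\sqrt d)$, or more than $\Omega(d^{1/4})$ when $\kappa=1$.

We settle the question up to constant factors. Even when a query returns a whole data point, the complexities are as follows.

| Task | Condition number | Quantum queries |
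|---|---|---|
| $\tau\ge 2/3$ or $\tau\le 1/3$ | fixed $\kappa<\sqrt2$ | $\Theta(d^{1/3})$ |
| $\tau\ge 2/3$ or $\tau\le 1/3$ | $\sqrt2\le\kappa\le\sqrt d$ | $\Theta(\kappa\sqrt d)$ |
| $\tau\ge 2/3$ or $\tau=0$ | $\kappa\le\sqrt d$ | $\Theta(\kappa^{4/3}d^{1/3})$ |
| either test | $\kappa\ge\sqrt d$ | $\Theta(d)$ |
| finding the fit | any $\kappa$ | $\Theta(d)$ |

In particular, the exponent of Wang's check jumps at $\kappa=\sqrt2$, and its quantum advantage disappears at $\kappa=\sqrt d$. The second line also holds for Wang's entry queries, up to a factor $\sqrt{\log d}$.

Our main tool builds on Zhandry's *compressed oracle* [10]. Belovs [11] showed that distinguishing two *known* distributions costs their inverse Hellinger distance, and Beckmann and Majenz [12] gave a compressed-oracle proof of the lower bound. We extend that bound to distributions with a hidden random parameter. The extension compresses each data point against its conditional law given the recorded points, an idea that appears for random permutations in Carolan's work [13]. A related comparison of two compressions is used in Ref. [9]. Our new observation is that the error is controlled by the *maximal correlation* between the parameter and one further point.

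The algorithms combine known techniques: singular value transformation [4], quantum mean estimation [14], and the store-then-search strategy of Brassard, Høyer and Tapp [15]. The bound for finding the fit is a Gaussian counterpart of a worst-case bound for mean estimation by Cornelissen, Hamoudi and Jerbi [16].

Section II states the problems, and Section III develops the simulation. Section IV treats finding the fit. Sections V and VI prove the upper and lower bounds for testing it, and Section VII lists what remains open.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for Euclidean, $L^2$ and operator norms, and $\Pi(X)$ for the projection onto the column space of $X$.

The *Hellinger distance* between laws with densities $p$ and $q$ is $H=\|\sqrt p-\sqrt q\|$. If two laws of a pair have the same first marginal, then $H^2$ is the average squared distance between their conditional laws. If they have the same conditional laws, then $H$ is the distance between the first marginals. We use the elementary bound
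$$H\big(\mathcal N(m,\sigma^2),\mathcal N(m',1)\big)=O(|m-m'|+|\sigma^2-1|).\tag{1}$$
Similarly, for centered bivariate Gaussians whose covariances $C,C'$ have eigenvalues in $[1/3,2]$, the distance is $O(\|C-C'\|)$.

The *maximal correlation* of random variables $\theta$ and $z$ is the norm of the map $f\mapsto\mathbb E[f(z)\mid\theta]$ on mean-zero $L^2$ functions. Taking adjoints shows that it is symmetric in $\theta$ and $z$. It also bounds this map on vector-valued functions.

We need three standard facts.

**(F1) Gaussian tails** [17]. Let $t\ge0$. A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+t$ with probability at most $e^{-t^2/2}$. For an $n\times m$ standard Gaussian matrix with $n\le m$, the same bound holds for each of the events $s_{\max}>\sqrt m+\sqrt n+t$ and $s_{\min}<\sqrt m-\sqrt n-t$.

**(F2) Poincaré inequality** [18]. If $w$ is Gaussian with covariance $\Gamma$ and $F$ is smooth, then $\operatorname{Var}F(w)\le\|\Gamma\|\,\mathbb E\|\nabla F(w)\|^2$.

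**(F3) Funk–Hecke and Laplace formulas** [19]. Let $f$ be a spherical harmonic of degree $k$ in $\mathbb R^m$, with $m\ge3$, and let $\omega$ be a unit vector. The average of $f$ over unit vectors having inner product $t$ with $\omega$ is $G_k(t)f(\omega)$. Here $G_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\eta)^k$, where $\eta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$.

We have $G_1(t)=t$, and $|G_k(t)|\le\mathbb E[t^2+(1-t^2)\eta^2]$ for $k\ge2$. Hence
$$|G_k(t)|\le|t|+\frac1{m-1}\qquad\text{for all }k\ge1.\tag{2}$$

### B. Gaussian Linear Regression

A *$\kappa$-model* is a centered Gaussian law of $(x,y)\in\mathbb R^d\times\mathbb R$ such that $\mathbb Ey^2=1$ and $\Sigma:=\mathbb Exx^T$ satisfies $\kappa^{-2}I\preceq\Sigma\preceq I$. This is the population version of the normalization in Ref. [2]. Define
$$\mu:=\mathbb E[yx],\qquad\beta:=\Sigma^{-1}\mu,\qquad\tau:=\beta^T\Sigma\beta,\qquad s:=1/\kappa .$$
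Then $y=\langle\beta,x\rangle+\sqrt{1-\tau}\,\xi$ for a standard normal $\xi$ independent of $x$, and
$$s^2\tau\le\|\mu\|^2\le\tau.\tag{3}$$

### C. Problem Statement

The input consists of $N$ independent points $z_i=(x_i,y_i)$ from an unknown $\kappa$-model, with $\kappa$ known. A *row query* returns $z_i$ for an index $i$ in superposition. An *entry query*, as in Ref. [2], returns one coordinate of $z_i$. An algorithm must succeed with probability at least $2/3$ over the data and its measurements.

**Problem 1 (GLR-P).** Given that $\tau\ge2/3$, output $\beta'$ with excess prediction error $(\beta'-\beta)^T\Sigma(\beta'-\beta)\le1/10$.

**Problem 2 (GLR-Q).** Given $0\le b<a\le1$, accept if $\tau\ge a$ and reject if $\tau\le b$.

We fix $\gamma>0$ and assume $a-b\ge\gamma$. Hidden constants depend only on $\gamma$. Set
$$\Delta:=\max\{as^2-b,0\},\qquad Q:=\min\{d,\ \kappa\sqrt d,\ d^{1/3}\Delta^{-2/3}\},$$
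where the last term is infinite if $\Delta=0$.

Our algorithms assume $N\ge Cd^2$ for a large constant $C$, and enough bits of precision that rounding is negligible. Our lower bounds hold for every $N$ and every precision. In fact, they allow any query of the form
$$\mathcal O=\sum_i|i\rangle\langle i|\otimes U_i(z_i),\tag{4}$$
where $U_i$ is a measurable map into the unitaries on a finite-dimensional space. These maps may change from one query to the next. As usual, measurements are deferred to the end.

## III. Oracle Simulation

We first recall the compressed oracle [10] for independent points with a fixed law $P$. The state of an algorithm is a vector-valued function $\psi(z_1,\dots,z_N)$. We regard it as an element of $\mathcal W\otimes L^2(P)^{\otimes N}$, where $\mathcal W$ holds the algorithm's registers. Let $E_i$ denote averaging over $z_i$.

Add to each copy of $L^2(P)$ an orthogonal unit vector $|\bot\rangle$, on which queries act trivially. Let $S_i$ be the reflection of the $i$-th copy that exchanges $|\bot\rangle$ with the constant function $1$. Conjugate the computation by $\prod_iS_i$. The output distribution is unchanged, every copy now starts in $|\bot\rangle$, and a query becomes $S\mathcal OS$ with $S:=\sum_i|i\rangle\langle i|\otimes S_i$.

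The resulting state $\Psi$ has one component $\Psi_D(z_D)\in\mathcal W$ for each set $D$ of copies that are not $|\bot\rangle$. We call $z_D=(z_i)_{i\in D}$ the *database*. Each query adds at most one point to it. Between queries,
$$\Psi_D=\prod_{i\in D}(I-E_i)\prod_{i\notin D}E_i\ \psi.\tag{5}$$
For $i\notin D$, let $f$ and $g$ be the parts of $\Psi_D$ and $\Psi_{D\cup\{i\}}$ in which the index register holds $i$. Then
$$S(f,g)=(f-k,\ g+k),\qquad k:=f-E_ig.\tag{6}$$

Call a family $\mathcal B$ of finite tuples *monotone* if it is closed under reordering and under appending points. Our first lemma shows that very unlikely monotone events remain unlikely in the database.

**Lemma 1.** *Suppose $2T$ independent points from $P$ form a tuple in the monotone family $\mathcal B$ with probability $\delta$. Then, at every stage of a $T$-query algorithm, the part of $\Psi$ with database in $\mathcal B$ has squared norm at most $256^T\delta$.*

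*Proof.* Let $\phi_j(z_D)$ be the probability that $z_D$ lies in $\mathcal B$ after $j$ fresh points are appended. Define $\|\Psi\|_j^2:=\sum_D\mathbb E[\phi_j(z_D)\|\Psi_D(z_D)\|^2]$. We have
$$\phi_j(z_D)\le\phi_j(z_D,z_i),\qquad E_i\phi_j(z_D,z_i)=\phi_{j+1}(z_D),\qquad\phi_j\le\phi_{j+1}.$$
By Eq. (6), $S(f,g)=(E_ig,0)+(0,g)-(0,E_ig)+(0,f)$. By the relations above and Jensen's inequality, each of these four maps is a contraction from $\|\cdot\|_{j+1}$ to $\|\cdot\|_j$. So $\|S\Psi\|_j\le4\|\Psi\|_{j+1}$.

All other operations preserve $\|\Psi_D(z_D)\|$ pointwise. After $j\le2T$ applications of $S$, we therefore have $\|\Psi\|_0\le4^j\sqrt{\phi_j(\emptyset)}\le16^T\sqrt\delta$. ∎

Now draw a parameter $\theta$ from a prior $\pi$, and then draw the points independently from $P_\theta$. Assume that the joint law of $n\le T$ points has a density $m_n$ with respect to $\nu^n$, for a fixed $\sigma$-finite measure $\nu$. The *predictive law* $M(\cdot\mid z_D)$ is the conditional law of one more point given $z_D$.

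A *reference rule* $R$ assigns a probability density $R(\cdot\mid z_D)$ with respect to $\nu$ to each tuple. It need not come from any prior.

**Lemma 2.** *For every $T$-query algorithm and reference rule $R$, there is a number $p_R$ with the following property. Let $\pi$ be any prior and $\mathcal B$ a monotone family that contains a sample of $2T$ points with probability at most $\delta$. Suppose that for almost every $z_D\notin\mathcal B$ with $|D|<T$:*

1. *given $z_D$, the maximal correlation of $\theta$ and one more point is at most $\lambda$;*
2. *$H(M(\cdot\mid z_D),R(\cdot\mid z_D))\le h$.*

*Then the acceptance probability $p_\pi$ of the algorithm satisfies*
$$|p_\pi-p_R|\le6T(\lambda+h)+8T\,16^T\sqrt\delta .$$

*Proof.* Let $\mathcal L:=\mathcal W\otimes\bigoplus_DL^2(\nu^D)$. Call a triple $(i,D,z_D)$ with $i\notin D$ a *block*. On each block, let $S^R$ be the reflection that exchanges $|\bot\rangle$ with $\sqrt{R(\cdot\mid z_D)}$ in the $i$-th copy. Run the algorithm on $\mathcal L$ from the empty database, using $S^R\mathcal OS^R$ for each query. This evolution is unitary and does not involve $\pi$. Let $\Phi$ be its final state and $p_R$ its acceptance probability.

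The true compressed state has components $\Psi_D(\theta,z_D)$, with the squared norm averaged over $\theta\sim\pi$. We map it into $\mathcal L$ by
$$(J\Psi)_D:=\sqrt{m_{|D|}(z_D)}\ \mathbb E[\Psi_D\mid z_D].$$
The map $J$ is a contraction. It sends one initial state to the other, and it commutes with $\mathcal O$ and with all operators on $\mathcal W$. It remains to compare $JS$ with $S^RJ$. Both act block by block, and only blocks with $|D|<T$ occur.

Fix a block with $z_D\notin\mathcal B$. Condition throughout on $z_D$, and drop the common factor $\sqrt{m_{|D|}(z_D)}$. Take $f,g,k$ as in Eq. (6), where $E_i$ averages over $P_\theta$. Put
$$\bar f:=\mathbb Ef,\qquad\bar g:=\mathbb E[g\mid z_i],\qquad\bar k:=\mathbb Ek=\bar f-\mathbb E\bar g .$$
Define $S^M$ like $S^R$, with $M$ in place of $R$. Then
$$JS(f,g)=\big(\bar f-\bar k,\ \sqrt M\,(\bar g+\mathbb E[k\mid z_i])\big),$$
$$S^MJ(f,g)=\big(\bar f-\bar k,\ \sqrt M\,(\bar g+\bar k)\big).$$
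Since $k$ is a function of $\theta$ alone, condition 1 bounds the norm of the difference by $\lambda\|k\|\le\sqrt2\lambda\|(f,g)\|$.

Each of the two reflections has the form $I-2|\chi\rangle\langle\chi|$, and their unit vectors $\chi$ are at distance at most $h/\sqrt2$. Hence $\|S^M-S^R\|\le\sqrt2h$. So $JS-S^RJ$ has norm at most $\sqrt2(\lambda+h)$ on this block.

On the remaining blocks its norm is at most 2. Both components of such a block have their database in $\mathcal B$. By Lemma 1, averaged over $\theta$, these blocks carry norm at most $16^T\sqrt\delta$. Summing over the $2T$ applications of $S$, we find that the final states satisfy
$$\|J\Psi-\Phi\|\le\varepsilon:=2\sqrt2\,T(\lambda+h)+4T\,16^T\sqrt\delta .$$
Let $\Pi$ be the accepting projector. Then $\sqrt{p_\pi}=\|\Pi\Psi\|\ge\|\Pi J\Psi\|\ge\sqrt{p_R}-\varepsilon$, so $p_\pi\ge p_R-2\varepsilon$. The same argument for $I-\Pi$ gives $p_\pi\le p_R+2\varepsilon$. ∎

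For a point prior we have $\lambda=0$. Taking $\mathcal B$ empty and $R=P'$, we recover the known bound [11, 12] for two fixed laws:
$$|p_P-p_{P'}|\le6T\,H(P,P').\tag{7}$$

## IV. Finding the Fit

We begin with the cost of fitting, against which the cost of testing will be compared. This section uses only Lemma 1.

**Theorem 1.** *For every $\kappa\ge1$, GLR-P has row query complexity $\Theta(d)$.*

*Proof.* Least squares on $n>d+1$ points has expected excess error $(1-\tau)d/(n-d-1)$. So $O(d)$ classical queries suffice.

For the lower bound, let $x\sim\mathcal N(0,I)$ and $y=\langle\beta,x\rangle+\xi/2$. This is a $\kappa$-model with $\tau=3/4$ whenever $\|\beta\|=\sqrt3/2$. Draw $\beta$ uniformly from that sphere.

Normalize the output of a $T$-query algorithm to a unit vector, and let $F(\beta)$ be its expectation. This is a smooth function on $\mathbb R^d$. A successful output has cosine above $0.9$ with $\beta$, so $\mathbb E\langle F(\beta),\beta/\|\beta\|\rangle\ge0.6-1/3>1/4$. Integration by parts on the sphere gives
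$$\mathbb E\operatorname{div}F=\frac{d-1}{\|\beta\|}\,\mathbb E\Big\langle F(\beta),\frac\beta{\|\beta\|}\Big\rangle\ge\frac{d-1}4 .\tag{8}$$
Here $\operatorname{div}F=\sum_{j<d}\partial_jF_j$, in orthonormal coordinates whose last axis is along $\beta$.

We now bound $\operatorname{div}F$ at a fixed $\beta$. The functions $\ell_j(z):=\xi x_j$ are orthonormal with mean zero, and $2\ell_j$ is the derivative of the log-likelihood in $\beta_j$. Let $V_j$ be the observable for the $j$-th coordinate of the normalized output. These observables commute, and $\sum_jV_j^2\preceq I$. Differentiating under the integral gives
$$\operatorname{div}F=2\sum_{j<d}\sum_i\langle\psi,V_j\,\ell_j(z_i)\psi\rangle .$$
As an operator, $\ell:=\ell_j(z_i)$ equals $E_i\ell+\ell E_i+(I-E_i)\ell(I-E_i)$. The last term does not mix different components in Eq. (5). With $A_j:=\sum_iE_i\ell_j(z_i)$, we obtain
$$\operatorname{div}F=4\operatorname{Re}\sum_{j<d}\langle V_j\psi,A_j\psi\rangle+2\sum_D\Big\langle\Psi_D,\sum_{j<d}\sum_{i\in D}V_j\,\ell_j(z_i)\Psi_D\Big\rangle .\tag{9}$$

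Consider the first sum. Initially $A_j\psi=0$, and $A_j$ commutes with operators on $\mathcal W$. For a query,
$$[A_j,\mathcal O]=\sum_i|i\rangle\langle i|\otimes[E_i\ell_j(z_i),U_i(z_i)].$$
Bessel's inequality gives $\sum_j\|E_i\ell_j(z_i)\varphi\|^2\le\|\varphi\|^2$ for every $\varphi$. Hence each query increases $(\sum_j\|A_j\psi\|^2)^{1/2}$ by at most 2. By Cauchy–Schwarz, the first term of Eq. (9) is at most $8T$.

Next, let $X_D$ and $\xi_D$ collect the predictors and noise values in the database, and put $Z:=\|X_D\|\,\|\xi_D\|$. Since $\|\sum_{i\in D}\xi_ix_i\|\le Z$, the second term is at most twice the expectation of $Z$ in the state $\Psi$. The event that $Z$ exceeds a given level is monotone. By (F1) and Lemma 1, the event
$$Z>(\sqrt d+\sqrt{2T}+t)(\sqrt{2T}+t)$$
has weight at most $2\cdot256^Te^{-t^2/2}$. For $t=4\sqrt T+t'$ with $t'\ge0$, this is at most $2e^{-t'^2/2}$. So the second term is $O(\sqrt{Td}+T)$.

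Comparing with Eq. (8) gives $T=\Omega(d)$. ∎

## V. Testing the Quality of the Fit

We use two published subroutines.

*Singular vector transformation* [4]. Suppose a unitary $U$ has a block $\sum_j\sigma_j|u_j\rangle\langle v_j|$ whose nonzero singular values $\sigma_j$ are all at least $\sigma$. Then $O(\sigma^{-1}\log(1/\epsilon))$ uses of $U$ and $U^\dagger$ give a unitary with a block $\epsilon$-close to $\sum_j|u_j\rangle\langle v_j|$.

*Mean estimation* [14]. Suppose a circuit generates a random variable with standard deviation $\sigma$. Then $O(n)$ controlled uses of the circuit and its inverse estimate the mean within $\sigma/n$, with probability at least $0.99$.

The first algorithm is Wang's projection test, applied to a subsample, with the first subroutine in place of phase estimation.

**Lemma 3.** *GLR-Q can be solved with $O(\min\{d,\kappa\sqrt d\})$ row queries, or with $O(\kappa\sqrt{d\log(2d)})$ entry queries.*

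*Proof.* **Algorithm:** Let $C$ and $L$ be large constants. Keep the first $n=Cd$ points, with design matrix $X$ and response vector $\mathbf y$. Clip the responses to $[-L,L]$ to obtain $\tilde{\mathbf y}$. Estimate $\tilde\tau:=\|\Pi(X)\tilde{\mathbf y}\|^2/n$ within $\gamma/10$, and accept if the estimate exceeds $(a+b)/2$.

**Correctness:** We have $\Pi(X)\mathbf y=X\beta+\sqrt{1-\tau}\,\Pi(X)\boldsymbol\xi$, where $\|X\beta\|^2\sim\tau\chi^2_n$ and $\|\Pi(X)\boldsymbol\xi\|^2\sim\chi_d^2$. Also, $\mathbb E\|\mathbf y-\tilde{\mathbf y}\|^2/n\to0$ as $L\to\infty$. So for large $C$ and $L$, we get $|\tilde\tau-\tau|\le\gamma/10$ with probability at least $0.99$.

**Complexity:** Reading all $n$ points takes $O(d)$ row queries.

For the other bounds, (F1) shows that with probability at least $0.99$ all rows of $X$ have norm $O(\sqrt d)$, all entries are $O(\sqrt{\log(2d)})$, and $s_{\min}(X)\ge\sqrt n/(2\kappa)$. Consider the isometries
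$$W_1|i\rangle=|i\rangle\Big(\sum_j\frac{x_{ij}}\Lambda|j\rangle|0\rangle+|\mathrm{junk}_i\rangle|1\rangle\Big),\qquad W_2|j\rangle=\frac1{\sqrt n}\sum_i|i\rangle|j\rangle|0\rangle .$$
Two row queries implement $W_1$ with $\Lambda=O(\sqrt d)$. Two entry queries implement it with $\Lambda=O(\sqrt{d\log(2d)})$, using a uniform superposition over $j$ and a controlled rotation.

The block $W_2^\dagger W_1=X^T/(\Lambda\sqrt n)$ has nonzero singular values at least $1/(2\kappa\Lambda)$. With two more queries, prepare a state whose flagged part is $\tilde{\mathbf y}/(L\sqrt n)$. Apply singular vector transformation to it, at a cost of $O(\kappa\Lambda)$ queries. All flags indicate success with probability $\tilde\tau/L^2$, up to an arbitrarily small constant error. So $O(1)$ repetitions suffice. ∎

When $\Delta>0$, Eq. (3) shows that $\|\mu\|^2$ already separates the two cases. The second algorithm exploits this.

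**Lemma 4.** *Suppose $n_0:=d^{1/3}\Delta^{-2/3}\le\min\{d,\kappa\sqrt d\}$. Then GLR-Q can be solved with $O(n_0)$ row queries.*

*Proof.* **Algorithm:** Read $n=\lceil Cn_0\rceil$ points and compute $\hat\mu:=\frac1n\sum_{i\le n}y_ix_i$. Use mean estimation to approximate the average of $Y_i:=y_i\langle\hat\mu,x_i\rangle$ over $i>n$ within $\Delta/10$. Accept if the result exceeds $b+\Delta/2$.

**Correctness:** For every vector $e$, Gaussianity gives $\mathbb E[y^2\langle e,x\rangle^2]\le3\|e\|^2$. Moreover, $n_0=d/(\Delta^2n_0^2)\ge s^2/\Delta^2$. For large $C$, Chebyshev's inequality therefore gives, with probability at least $0.99$,
$$\big|\langle\hat\mu,\mu\rangle-\|\mu\|^2\big|\le\frac{\Delta\|\mu\|}{4s}.$$

If $\tau\le b$, then $\|\mu\|^2\le b\le s^2$, so $\langle\hat\mu,\mu\rangle\le b+\Delta/4$. If $\tau\ge a$, then $\|\mu\|\ge s\sqrt a$. The function $t^2-t\Delta/(4s)$ is increasing for $t\ge s\sqrt a$, so $\langle\hat\mu,\mu\rangle\ge b+3\Delta/4$.

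Next, $\mathbb E\|\hat\mu\|^2\le1+3d/n\le4d/n_0=4n_0^2\Delta^2$. Hence $\mathbb EY_i^2\le12n_0^2\Delta^2$. Given $\hat\mu$, the $Y_i$ are independent with mean $\langle\hat\mu,\mu\rangle$. Since $N-n$ is a large multiple of $n_0^2$, their average is within $\Delta/10$ of this mean with probability at least $0.99$. The three errors sum to less than $\Delta/2$.

**Complexity:** By Markov's inequality, the average of the $Y_i^2$ is $O(n_0^2\Delta^2)$ with probability at least $0.99$. In that case $O(n_0)$ queries achieve the required precision. ∎

Together, the two lemmas give the upper bound.

**Theorem 2.** *GLR-Q can be solved with $O(Q)$ row queries.*

## VI. Lower Bound on the Complexity of Testing

We construct one design with two candidate responses. The first is an exact linear function of the predictors, along a direction of small variance. The second is a noisy function of them, along a random direction. We then show that few queries cannot tell which response is which.

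Put $q:=\min\{b/a,s^2\}$. Then $1-q\ge\gamma$ and $s^2-q=\Delta/a\le\Delta/\gamma$. The prior $\pi$ draws a uniform unit vector $v\in\mathbb R^d$ and an independent $w\sim\mathcal N(0,\frac qdI)$. Under $P_{v,w}$, a point is a triple $(x,u,u')$ with
$$x=su\,v+(I-vv^T)g,\qquad u'=\langle w,x\rangle+\sqrt{1-q}\,\xi,$$
where $u,\xi\in\mathbb R$ and $g\in\mathbb R^d$ are independent standard Gaussians. The covariance of $x$ is $\Sigma=I-(1-s^2)vv^T$.

Let $K:=200$, and assume $1\le T\le d/(8K)^2$. Write a tuple of points as $(X,\mathbf u,\mathbf u')$. Call it *good* if
$$\|XX^T-dI\|\le K\sqrt{Td},\qquad\|\mathbf u\|^2\le KT,\qquad\|\mathbf u'\|^2\le KT .\tag{10}$$
The remaining tuples form a monotone family $\mathcal B$. Define $W:=\frac qdXX^T+(1-q)I$. The first condition in Eq. (10) implies
$$\|XX^T/d-I\|\le\tfrac18,\qquad\|W-I\|\le K\sqrt{T/d}\le\tfrac18 .$$

**Lemma 5.** *A sample of $2T$ points lies in $\mathcal B$ with probability at most $e^{-20T}$.*

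*Proof.* We have $XX^T=ZZ^T+s^2\mathbf u\mathbf u^T$, where $Z$ is a $2T\times(d-1)$ standard Gaussian matrix. Apply (F1) with $t=7\sqrt T$. Except with probability $3e^{-24T}$, the singular values of $Z$ are within $9\sqrt T$ of $\sqrt{d-1}$, and $\|\mathbf u\|\le9\sqrt T$. This gives the first two conditions in Eq. (10).

Given such $X$ and $\mathbf u$, we have $\mathbf u'\sim\mathcal N(0,W)$ with $W\preceq2I$. So $\|\mathbf u'\|^2\le162T$ except with probability $e^{-24T}$. Finally, $4e^{-24T}\le e^{-20T}$. ∎

We next describe the posterior given $n<T$ points. Put $m:=d-n$. The data impose $Xv=s\mathbf u$, and the model is rotation invariant. Therefore
$$v=v_0+r\omega,\qquad v_0:=sX^T(XX^T)^{-1}\mathbf u,\qquad\alpha:=\|v_0\|,\qquad r:=\sqrt{1-\alpha^2},$$
where $\omega$ is a uniform unit vector in $\ker X$. Given $X$, the pair $(w,\mathbf u')$ is independent of $(v,\mathbf u)$. So under the posterior, $w$ is independent of $\omega$. It is Gaussian, with mean and covariance
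$$w_0=\frac qdX^TW^{-1}\mathbf u',\qquad\Gamma=\frac qdI-\frac{q^2}{d^2}X^TW^{-1}X .\tag{11}$$

Consider one more point $(x,u,u')$. Split $x=x_\parallel+x_\perp$ into its parts in the row space and the kernel of $X$. Let $e:=v_0/\alpha$; when $n=0$, we have $\alpha=0$ and omit this direction. The vectors $v$ and $re-\alpha\omega$ are orthonormal. Hence, given $\omega$,
$$\langle x,e\rangle=\alpha su+rg_0,\qquad c:=\langle x,\omega\rangle=rsu-\alpha g_0,\tag{12}$$
where $u$, $g_0$ and the remaining coordinates of $x$ are independent standard normals. In particular,
$$\|x_\perp\|^2=c^2+\chi^2_{m-1},\tag{13}$$
with the last term independent of $(u,x_\parallel)$.

It follows that $\zeta:=(u,x_\parallel,\|x_\perp\|)$ is independent of $\omega$. It determines $c=(su-\langle v_0,x\rangle)/r$, and hence $t:=c/\|x_\perp\|$. Given $\zeta$ and $\omega$, the direction of $x_\perp$ is uniform among the unit vectors of $\ker X$ having inner product $t$ with $\omega$. Given $\zeta$ alone, it is uniform on the whole sphere of $\ker X$.

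Since $r>0$ almost surely, this description shows that the predictive laws have Lebesgue densities. So do the joint laws, as Lemma 2 requires. For a good tuple,
$$\alpha^2\le\frac{8Ks^2T}{7d}\le\frac{s^2}7,\qquad\mathbb Ec^2\le2s^2,\qquad\mathbb Ec^4\le12s^4 .\tag{14}$$

**Lemma 6.** *Given a good tuple of fewer than $T$ points, the maximal correlation of $(v,w)$ and one more point is $O(s/\sqrt d+1/d)$.*

*Proof.* It suffices to consider a bounded real function $f(x,u,u')$. Put $F(v,w):=\mathbb E[f\mid v,w]$. Then
$$\operatorname{Var}F=\mathbb E_v\operatorname{Var}_wF+\operatorname{Var}_v\mathbb E[f\mid v].$$

The derivative of $F$ in $w$ along a unit vector $e'$ is $\mathbb E[f\,\xi\langle e',x\rangle\mid v,w]/\sqrt{1-q}$. Cauchy–Schwarz gives $\|\nabla_wF\|^2\le\mathbb E[f^2\mid v,w]/\gamma$. Since $\|\Gamma\|\le s^2/d$, (F2) bounds the first term by $s^2\,\mathbb Ef^2/(\gamma d)$.

For the second term, note that $u'$ is independent of $v$ given $(x,u)$. So we may replace $f$ by $\mathbb E[f\mid x,u]$, which does not increase $\mathbb Ef^2$. Expand this function as $\sum_kf_k(\zeta,x_\perp/\|x_\perp\|)$, where $f_k(\zeta,\cdot)$ is a spherical harmonic of degree $k$. By (F3),
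$$\mathbb E[f\mid v]=\sum_k\mathbb E_\zeta\big[G_k(t)f_k(\zeta,\omega)\big].$$
The summands are orthogonal functions of $\omega$, and the one with $k=0$ is constant. Cauchy–Schwarz in $\zeta$ now gives
$$\operatorname{Var}_v\mathbb E[f\mid v]\le\sup_{k\ge1}\mathbb E[G_k(t)^2]\cdot\mathbb Ef^2 .$$
By Eqs. (13) and (14), $\mathbb Et^2\le\mathbb Ec^2\cdot\mathbb E[1/\chi^2_{m-1}]\le2s^2/(m-3)$. Equation (2) then bounds the supremum by $O(s^2/d+1/d^2)$. ∎

We now choose a reference rule $R$ that treats the two responses alike. For a good tuple of fewer than $T$ points, let $x_\parallel$ be standard Gaussian on the row space. Let $x_\perp$ be independent and rotation invariant on $\ker X$, with $\|x_\perp\|^2\sim\chi^2_{m-1}$. Given $x$, draw independently
$$u\sim\mathcal N\Big(\frac{s^2}d\langle X^T\mathbf u,x\rangle,\,1\Big),\qquad u'\sim\mathcal N\Big(\frac{s^2}d\langle X^T\mathbf u',x\rangle,\,1\Big).\tag{15}$$
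For all other tuples, let $R$ be standard Gaussian.

**Lemma 7.** *For a good tuple of fewer than $T$ points,*
$$H(M,R)=O\Big(\frac{s^2}{\sqrt d}+\frac{s^2T}d+\Delta\sqrt{\frac Td}\Big).$$

*Proof.* We pass from $M$ to $R$ in four steps. The first three keep the conditional law of $u'$ given $(x,u)$ fixed.

*Step 1.* Delete $c^2$ from Eq. (13). If $p$ is the density of $\chi_k^2$ with $k>4$, then
$$\|(\sqrt p)'\|^2=\frac14\,\mathbb E\Big(\frac{k-2}{2\chi_k^2}-\frac12\Big)^2=\frac1{8(k-4)} .$$
So a shift by $c^2$ costs Hellinger distance $O(c^2/\sqrt d)$. Averaging the square and using Eq. (14), this step costs $O(s^2/\sqrt d)$. Now $x_\perp$ is independent of $(u,x_\parallel)$.

*Step 2.* Change the covariance of $(\langle x,e\rangle,u)$, given by Eq. (12), as follows:
$$\begin{pmatrix}1-\alpha^2(1-s^2)&\alpha s\\ \alpha s&1\end{pmatrix}\longrightarrow\begin{pmatrix}1&\alpha s\\ \alpha s&1+\alpha^2s^2\end{pmatrix}.$$
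Both matrices have eigenvalues in $[1/3,2]$. So this costs $O(\alpha^2)=O(s^2T/d)$. Now $x$ has its law under $R$, and $u\sim\mathcal N(\langle sv_0,x\rangle,1)$ given $x$.

*Step 3.* Change the conditional mean of $u$ to that in Eq. (15). By Eq. (10),
$$\Big\|sv_0-\frac{s^2}dX^T\mathbf u\Big\|\le s^2\,\|X\|\,\big\|(XX^T)^{-1}-I/d\big\|\,\|\mathbf u\|=O\Big(\frac{s^2T}d\Big).$$
The covariance of $x$ under $R$ is at most $I$. So by Eq. (1), this step costs $O(s^2T/d)$.

*Step 4.* Change the conditional law of $u'$ from $\mathcal N(\langle w_0,x\rangle,\,1-q+x^T\Gamma x)$ to that in Eq. (15). For the mean, Eqs. (10) and (11) give
$$\Big\|w_0-\frac{s^2}dX^T\mathbf u'\Big\|\le\frac{\|X\|\,\|\mathbf u'\|}d\big(q\|W^{-1}-I\|+s^2-q\big)=O\Big(\frac{s^2T}d+\Delta\sqrt{\frac Td}\Big).$$
For the variance,
$$|x^T\Gamma x-q|\le q\,\Big|\frac{\|x\|^2}d-1\Big|+\frac{2q^2\|x_\parallel\|^2}d .$$
Under $R$, we have $\|x\|^2\sim\chi^2_{d-1}$ and $\|x_\parallel\|^2\sim\chi^2_n$. So the right side has $L^2$ norm $O(s^2/\sqrt d+s^2T/d)$. Equation (1) bounds the cost of this step, and the triangle inequality completes the proof. ∎

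We can now prove the main result.

**Theorem 3.** *GLR-Q requires $\Omega(Q)$ row queries, even if $\Sigma$ has at most one eigenvalue different from 1. Hence its row query complexity is*
$$\Theta\big(\min\{d,\ \kappa\sqrt d,\ d^{1/3}\Delta^{-2/3}\}\big).$$

*Proof.* Consider a tester that makes $T\ge1$ queries. We may assume $T\le d/(8K)^2$, since otherwise $T=\Omega(d)$.

Given an oracle for triples, draw independent standard normals $\xi_1',\dots,\xi_N'$ and run the tester on the points
$$\big(x_i,\ \sqrt a\,u_i+\sqrt{1-a}\,\xi_i'\big).$$
For each fixed $\xi'$, this is a $T$-query algorithm of the form (4). We apply our bounds for each $\xi'$ and then average.

Under $P_{v,w}$, we have $u=\langle v,x\rangle/s$. So the tester sees a $\kappa$-model with $\tau=a$, and
$$p_\pi\ge2/3.\tag{16}$$

Let $P'_{v,w}$ be the law with $u$ and $u'$ exchanged, and let $\pi'$ be the corresponding prior. Here the response has variance only approximately 1. To correct this, put $w^*:=w\sqrt{q/(w^T\Sigma w)}$, with $w^*=w=0$ if $q=0$. Under $P'_{v,w^*}$, the tester sees a $\kappa$-model with $\tau=aq\le b$. By Eq. (1) and $1-q\ge\gamma$,
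$$H(P'_{v,w},P'_{v,w^*})=O\big(\|\Sigma^{1/2}(w-w^*)\|\big)=O\big(\big|\sqrt{w^T\Sigma w}-\sqrt q\big|\big).$$
Since $\mathbb E|w^T\Sigma w-q|=O(q/\sqrt d)$, this distance has expectation $O(s/\sqrt d)$. Equation (7) gives
$$p_{\pi'}\le1/3+O(Ts/\sqrt d).\tag{17}$$

Exchanging the two responses leaves both the family $\mathcal B$ and the rule $R$ unchanged. So Lemmas 5–7 hold for $\pi'$ as well as $\pi$, with the same $R$. Apply Lemma 2 to each prior with $\delta=e^{-20T}$, for which $8T\,16^T\sqrt\delta<0.01$. Together with Eqs. (16) and (17), this yields
$$\frac13\le0.02+O\Big(\frac Td+\frac{Ts}{\sqrt d}+\frac{T^2s^2}d+\frac{\Delta T^{3/2}}{\sqrt d}\Big).$$
One of the four terms must be $\Omega(1)$, so $T=\Omega(Q)$. Theorem 2 gives the matching upper bound. ∎

The bound carries over to Wang's problem LR-Q, which is defined on a fixed data set. There, the matrix $X$ has singular values in $[1/\kappa,1]$ and $\mathbf y$ is a unit vector. Both are *balanced*, meaning that no row norm exceeds a constant times the root-mean-square row norm. The task is to estimate $\|\Pi(X)\mathbf y\|^2$ within $\epsilon$. The *leverages* are the diagonal entries of $\Pi(X)$, and their average is $d/N$.

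**Corollary 1.** *Let $\kappa\ge8$, $\epsilon=1/10$ and $N=d^2$. Then LR-Q requires $\Omega(\min\{d,\kappa\sqrt d\})$ row queries, even if every leverage is at most $2d/N$ and all responses have the same magnitude.*

*Proof.* Apply Theorem 3 with condition number $\kappa/4$, $a=1$ and $b=1/4$, so that $\Delta=0$. Give the LR-Q algorithm the rows $x_i/(2\sqrt N)$ and the responses $\operatorname{sgn}(y_i)/\sqrt N$.

By (F1), the following hold with probability $1-o(1)$ as $d\to\infty$. The vectors $\Sigma^{-1/2}x_i$ have empirical second-moment matrix $I+o(1)$ in operator norm. For all $i$, both $\|x_i\|^2$ and $\|\Sigma^{-1/2}x_i\|^2$ equal $(1+o(1))d$. So the input is balanced, its singular values lie in $[1/\kappa,1]$, and all leverages are $(1+o(1))d/N$.

The vector $\frac1N\sum_i\operatorname{sgn}(y_i)\Sigma^{-1/2}x_i$ has mean $\sqrt{2/\pi}\,\Sigma^{-1/2}\mu$ and mean squared deviation at most $d/N$. Hence the quality of this data set is $2\tau/\pi+o(1)$ with probability $1-o(1)$. The median of three runs therefore separates $\tau=1$ from $\tau\le1/4$ with probability above $2/3$. ∎

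## VII. Discussion

We have determined the row query complexity of finding and of testing a linear fit to Gaussian data. The dependence on $\kappa$ that Wang conjectured for testing is present even without outliers. It persists until the cost reaches that of reading $O(d)$ points and fitting the model classically.

An entry query is a special case of Eq. (4). So when $\Delta=0$ and $\kappa\le\sqrt d$, Theorem 3 and Lemma 3 place the entry query complexity between $\Omega(\kappa\sqrt d)$ and $O(\kappa\sqrt{d\log d})$. In this range, receiving a whole data point per query is hardly more useful than receiving one number. We have not determined the entry query complexity outside this range. Our bounds also treat the gap $a-b$ as a constant, and the optimal dependence on a vanishing gap remains open.

Lemma 2 uses nothing specific to regression. It reduces a quantum lower bound to two classical calculations about a posterior, and it can give more than the square root of the classical sample complexity. Covariance testing and testing of mixture models are natural further problems to which it could be applied.
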